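# A sharp complexity threshold for rounding high-order tensors in the multi-resolution tensor-train format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiresolution tensor-train format of Mickelin and Karaman writes a tensor as a sum of tensor trains of ranks $r_0,\dots,r_L$ on increasingly fine grids. We determine how much these ranks must grow before a quasi-optimal approximation can be computed efficiently. The input is a tensor train of arbitrary order $d$, the rank vectors are fixed up to a common multiplier, and the lower bounds assume $\mathrm P\ne\mathrm{NP}$. Write $R_k=r_k+\dots+r_L$. If the output ranks satisfy $\max_{i\ge k}s_i\ge\min(2R_k,R_0)$ for all $k$, a direct algorithm comes within a factor $\sqrt{d-1}$ of the best error at the original ranks. If one inequality fails, no polynomial-time algorithm achieves any finite factor. With storage measured by the largest rank on each grid, the optimal storage overhead for arbitrarily many dyadic grids is therefore $24+16\sqrt2$. For equal ranks and exactly representable inputs, enlarging the ranks by a factor $L+1$ gives zero error, while at the factor $(1-\varepsilon)(L+1)$ it is NP-hard to capture more than a fraction $\varepsilon$ of the squared norm.

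## 1. Introduction

Computations with tensors of large order $d$ are carried out in compressed formats, and they rely on a rounding procedure to keep the ranks small. Much of the success of the tensor-train format is due to the TT-SVD algorithm [11]. For an input given as a tensor train, its cost is linear in $d$, and its error is at most $\sqrt{d-1}$ times the best possible error at the prescribed ranks.

This article concerns the multiresolution format of Mickelin and Karaman [10], in which a tensor is a sum of tensor trains on nested grids. They showed that the format compresses multiscale data better than a single tensor train, and that it is in general not closed. They also gave an alternating algorithm and proved local convergence of a variant of it. Their rounding procedure treats each scale separately, so it cannot move information between scales. We ask how far these guarantees can be improved. Does the format have a counterpart of TT-SVD, at least if the output may have larger ranks?

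Existing hardness results do not answer this question. Canonical rank is NP-hard to compute [7], and to approximate within some constant factor [16]. These reductions use polynomially many terms, whereas a grid with $n$ points has only $O(\log n)$ scales. Best rank-one approximation is NP-hard [8], and Mahankali, Woodruff and Zhang [9] give algorithms and conditional lower bounds for $(1+\varepsilon)$-approximation by tensor trains. Such lower bounds are compatible with quasi-optimal rounding, as TT-SVD shows. Batselier [1] exhibits failures of rounding for tensor rings, and Rozada and Marques [13] use an alternating method for a different multiresolution model, based on reshaping. We know of no earlier lower bound on the output ranks needed for efficient rounding in the format of [10].

We find the exact condition on the output ranks under which quasi-optimal rounding is possible in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Here the order is part of the input, and the rank vectors are fixed up to a common multiplier. Two effects determine the condition. First, ranks accumulate from fine to coarse scales, because distributing a tensor among the scales contains a scheduling problem. This obstruction persists at relative errors close to one. Second, the accumulated ranks can double, because the format is not closed. We prove this second obstruction for purely multiplicative error guarantees. For the fixed order $d=3$, we prove only that quasi-optimal rounding at unchanged ranks is NP-hard.

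Our reductions start from a theorem of Guruswami and Lee on balanced hypergraph colorings [6]. The connection between coloring and vector scheduling appears in [3, 14]. The main work here is to show that arbitrary sums of tensor trains, which can exploit cancellation, do essentially no better than schedules.

Section 2 fixes notation and Section 3 states the threshold. Section 4 gives the algorithm. Sections 5 and 6 prove lower bounds for approximate and exact representations, with one proof deferred to Appendix A. Section 7 treats equal ranks, storage costs and tensors of order three.

## 2. Notation

We fix a batch size $b\ge2$ and an integer $L\ge0$. Tensors belong to $(\mathbb R^n)^{\otimes d}$, where $d\ge 2$ and $b^L$ divides $n$, and $\|\cdot\|$ is the Frobenius norm. Put $n_k=nb^{k-L}$. Let $V_k\subseteq\mathbb R^n$ consist of the vectors that are constant on each of $n_k$ consecutive blocks of equal length, and let $P_k$ be the orthogonal projection onto $V_k$. A tensor *lives on scale $k$* if it belongs to $V_k^{\otimes d}$. In the notation of [10], $P_k^{\otimes d}=\mathrm{ext}_{L-k}\circ\mathrm{ave}_{L-k}$. In the lower bounds, $n$ is a large power of $b$, so that $V_{-1}$ is also defined.

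For $0\le j\le d$, *cut $j$* separates the first $j$ modes from the others. We write $\operatorname{rank}_j(T)$ for the rank of the corresponding unfolding, whose rows are indexed by the first $j$ modes, and $\operatorname{rank}(T)=\max_j\operatorname{rank}_j(T)$. The numbers $\operatorname{rank}_j(T)$ are the ranks of a minimal tensor-train representation [11].

For a vector $\mathbf r=(r_0,\dots,r_L)$ of nonnegative integers, the multiresolution format is
$$
\mathrm{MS}_{\mathbf r}=\Big\{\sum_{k=0}^LX_k:\ X_k\in V_k^{\otimes d},\ \operatorname{rank}(X_k)\le r_k\Big\}.
$$
When $n$ is a power of $b$, this is the format of [10] with rank zero on any coarser grids. We write
$$
R_k=r_k+\dots+r_L,\qquad \tau_k=\min(2R_k,R_0).
$$

Inputs and output terms are given by tensor-train cores. The cost of our algorithm is counted in arithmetic operations, with the usual cost for an SVD. Our lower bounds concern deterministic algorithms with rational inputs and outputs, in the bit model.

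## 3. Rounding threshold

**Definition 3.1.** Fix rank vectors $\mathbf r\neq0$ and $\mathbf s$. A *rounding algorithm from $\mathbf r$ to $\mathbf s$* receives a tensor $T$, with arbitrary $n$ and $d$, and an integer $m\ge1$. It returns the terms of some $X\in\mathrm{MS}_{m\mathbf s}$ with
$$
\|T-X\|\le C\operatorname{dist}(T,\mathrm{MS}_{m\mathbf r}),\tag{3.1}
$$
where $C<\infty$ may depend on the input. We say that $\mathbf s$ *covers* $\mathbf r$ if
$$
\max_{i\ge k}s_i\ge\tau_k\qquad\text{for }k=0,\dots,L.\tag{3.2}
$$

The following theorem shows that the two notions match.

**Theorem 3.2.**

1. If $\mathbf s$ covers $\mathbf r$, there is a rounding algorithm from $\mathbf r$ to $\mathbf s$ with $C=\sqrt{d-1}$. Its output terms are mutually orthogonal. Its cost is $O(dn\rho^3)$ when the input cores have ranks at most $\rho$.
2. If $\mathbf s$ does not cover $\mathbf r$, there is no polynomial-time rounding algorithm from $\mathbf r$ to $\mathbf s$, unless $\mathrm P=\mathrm{NP}$.

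For instance, the minimal vectors covering $(8,2,1)$ are $(11,6,2)$, $(11,0,6)$, $(0,11,2)$ and $(0,0,11)$.

### 3.1. Motivating example

Let $L=1$, and take unit vectors $a\in V_0$ and $f\in V_0^\perp$. The familiar border-rank construction [4] gives the tensor
$$
W=\lim_{z\to0}\frac{(a+zf)^{\otimes d}-a^{\otimes d}}{z}
$$
in the closure of $\mathrm{MS}_{(1,1)}$. By (3.1), a rounding algorithm must reproduce $W$ exactly. Let $Y$ live on scale $0$. Test the first unfolding of $W-Y$ against the rows $a,f$ and the columns $a^{\otimes(d-1)}$, $f\otimes a^{\otimes(d-2)}$. The result is $\left[\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right]$, so the fine term needs rank two. This is the origin of the factor $2$ in $\tau_k$.

To see where $R_k$ comes from, consider a sum of many tensor trains on scale $k$, each with large ranks at only some cuts. Each summand can be stored on any scale $i\ge k$. A good assignment separates summands whose ranks are large at the same cut. We will make such an assignment so hard to find that, at some cut, a single scale receives almost the entire load.

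## 4. Rounding algorithm

The algorithm splits $T$ into orthogonal bands of scales and rounds each band without leaving it. Let $P=P_k$, and let $P'$ be either $0$ or $P_{k'}$ for some $k'<k$. Put
$$
\Delta=P^{\otimes d}-P'^{\otimes d},\qquad E_j=P'^{\otimes j}.
$$
Operators on the first $j$ modes are extended by the identity on the remaining modes.

For an integer $p\geq 0$, we define $\operatorname{sweep}(P,P',p)$ as follows. Start with $X^{(0)}=\Delta T$. For $j=1,\dots,d-1$, truncate the SVDs of the $j$th unfoldings of $E_jX^{(j-1)}$ and $(I-E_j)X^{(j-1)}$ to rank $p$, and let $X^{(j)}$ be the sum of the two results. Return $X^{(d-1)}$. The same device is used to preserve symmetry sectors of matrix product states [15].

**Lemma 4.1.** The output $X$ of $\operatorname{sweep}(P,P',p)$ lies in the range of $\Delta$. Its rank is at most $2p$, and at most $p$ if $P'=0$. Every $S$ of rank at most $p$ satisfies
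$$
\|\Delta T-X\|\le\sqrt{d-1}\,\|\Delta(T-S)\|.
$$

*Proof.* Step $j$ applies the orthogonal projection $Q_j$ onto the retained left singular vectors with nonzero singular values. This projection acts on the first $j$ modes and has rank at most $2p$ there, or at most $p$ if $P'=0$. It commutes with $E_j$, and hence with every $E_{j'}$ for $j'\ge j$.

The columns of the $(j+1)$st unfolding of $X^{(j)}$ lie in $\operatorname{ran}(Q_j)\otimes\operatorname{ran}(P)$. This space is invariant under $E_{j+1}$, so it contains $\operatorname{ran}(Q_{j+1})$. With $Q_0=I$, we thus have $Q_0\ge Q_1\ge\dots\ge Q_{d-1}$ and $X^{(j)}=Q_j\Delta T$. The rank bounds follow from $Q_jX=X$. Moreover, $X$ lives on scale $k$ and $E_dX=Q_{d-1}E_d\Delta T=0$, so $\Delta X=X$.

The tensors
$$
\begin{aligned}
E_j\Delta S&=\big(P'^{\otimes j}\otimes(P^{\otimes(d-j)}-P'^{\otimes(d-j)})\big)S,\\
(I-E_j)\Delta S&=\big((P^{\otimes j}-P'^{\otimes j})\otimes P^{\otimes(d-j)}\big)S
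\end{aligned}
$$
have rank at most $p$ at cut $j$. Since $Q_{j-1}$ commutes with $E_j$, the same holds for the two parts of $Q_{j-1}\Delta S$. The Eckart–Young theorem, applied to each part, gives
$$
\|X^{(j-1)}-X^{(j)}\|\le\|X^{(j-1)}-Q_{j-1}\Delta S\|\le\|\Delta(T-S)\|.
$$
The $d-1$ differences on the left are mutually orthogonal, which proves the error bound. ∎

> **Algorithm 1** (rounding by bands)
>
> **Input:** a tensor $T$, and rank vectors such that $\mathbf s$ covers $\mathbf r$.
>
> 1. Set $X_0=\dots=X_L=0$. Let $k$ be the largest index with $s_k\ge R_0$.
> 2. Set $X_k=\operatorname{sweep}(P_k,0,R_0)$.
> 3. While $k<L$: set $k'=k$, choose a new $k>k'$ with $s_k\ge2R_{k'+1}$, and set $X_k=\operatorname{sweep}(P_k,P_{k'},R_{k'+1})$.
>
> **Output:** $X=X_0+\dots+X_L$.

*Proof of Theorem 3.2(1).* Condition (3.2) is homogeneous, so we may take $m=1$. The index in step 1 exists because $\tau_0=R_0$. In step 3, some $k>k'$ has $s_k\ge\tau_{k'+1}$. Since $s_k<R_0$, this forces $\tau_{k'+1}=2R_{k'+1}$. The algorithm is therefore well defined, and $X\in\mathrm{MS}_{\mathbf s}$ by Lemma 4.1.

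The projections $\Delta$ used by the sweeps are mutually orthogonal and sum to the identity. Let $Y=\sum_iY_i\in\mathrm{MS}_{\mathbf r}$. In step 2, apply Lemma 4.1 with $S=Y$. In step 3, apply it with $S=\sum_{i>k'}Y_i$, which has rank at most $R_{k'+1}$ and satisfies $\Delta S=\Delta Y$. The error of each sweep lies in the range of its projection, so
$$
\|T-X\|^2\le(d-1)\sum_\Delta\|\Delta(T-Y)\|^2=(d-1)\|T-Y\|^2.
$$

Finally, $\Delta T$ has cores of ranks at most $2\rho$ on a grid with $n_k$ points. After right-orthogonalization as in [11], each step requires two SVDs of matrices of size $O(n_k\rho)\times O(\rho)$. The cost bound follows from $\sum_kn_k\le2n$. ∎

Orthogonality gives $\|X_k\|\le\|X\|$, so the output is stable in the sense of [10], with constant one. If $\operatorname{dist}(T,\mathrm{MS}_{\mathbf r})=0$, each sweep returns $\Delta T$, whose minimal cores can be computed by exact rational elimination. Exact output at distance zero is thus also available in the bit model. It is the only property of a rounding algorithm that the proof of Theorem 3.2(2) uses.

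## 5. Lower bound for approximations

We first describe the building blocks of the hard instances. For $0\le k\le L$, choose a block of scale $k-1$. Consider the vector that equals $1$ on its first sub-block of scale $k$, equals $-1$ on its second, and vanishes elsewhere. We call these $n_{k-1}$ vectors the *letters of scale $k$*. They lie in $V_k\cap V_{k-1}^\perp$ and have equal norms. Distinct letters, of any scales, are orthogonal. We always take $n$ to be the smallest power of $b$ that provides enough letters.

Let $e_1,\dots,e_M$ be subsets of a set of $N$ vertices, and put $d=G(M+1)$ for a positive integer $G$. We call cut $t(M+1)$ *boundary $t$*. The modes between boundaries $t-1$ and $t$ form *round $t$*. The $M$ cuts strictly inside each round are assigned, in order, to $e_1,\dots,e_M$.

A *strand of width $w$* for a vertex $x$ has states $1,\dots,w_x(j)$ at cut $j$. Here $w_x(j)=w$ if cut $j$ is assigned to a set containing $x$, and $w_x(j)=1$ otherwise. Each pair $(\alpha,\alpha')\in\{1,\dots,w\}^2$ has its own letter $a_{\alpha\alpha'}$, and different strands never share letters. A *path* chooses a state at each cut, and its *word* is the tensor product of the letters of its steps. The tensor of the strand is the sum of all its words,
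$$
\sum_{\alpha_0,\dots,\alpha_d}a_{\alpha_0\alpha_1}\otimes\dots\otimes a_{\alpha_{d-1}\alpha_d},\qquad1\le\alpha_j\le w_x(j).\tag{5.1}
$$

This tensor factors at every boundary. At a cut $j$ inside a round, grouping the paths by $\alpha_j$ writes it as $\sum_\alpha y_\alpha\otimes z_\alpha$. Each of the two families consists of orthogonal tensors of equal norm. The unfolding therefore has exactly $w_x(j)$ nonzero singular values, all equal. The same holds for the factor of (5.1) that follows any earlier boundary.

Give each vertex $x$ a strand of width $w$ with letters of scale $k$. Let $\Phi_x$ be its tensor, normalized to unit norm, and put
$$
T=\sum_x\Phi_x,\qquad\text{so that }\|T\|^2=N.\tag{5.2}
$$
If $w$ is a perfect square, a positive multiple of $T$ has rational cores of size polynomial in $N,w,d$. Our statements are invariant under scaling, so we ignore this multiple.

The next lemma extracts sets of vertices from an arbitrary sum of tensor trains. It assumes no bound on the norms of the summands.

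**Lemma 5.1.** Let $0<\eta<1/K$ and $G\ge1+4KN/\eta^2$. Let $S_1,\dots,S_K$ be arbitrary tensors, and let $Y$ live on scale $k-1$. There are sets of vertices $J_1,\dots,J_K$ and a round such that
$$
\operatorname{rank}_j(S_i)\ge(1-\eta)\sum_{x\in J_i}w_x(j)\tag{5.3}
$$
for all $i$ and all cuts $j$ strictly inside that round, and
$$
\Big\|T-Y-\sum_iS_i\Big\|^2\ge(1-K\eta)\Big(N-\Big|\bigcup_iJ_i\Big|\Big).\tag{5.4}
$$

*Proof.* The projection $(I-P_{k-1})^{\otimes d}$ fixes $T$, annihilates $Y$, and increases neither ranks nor norms. We may therefore assume $Y=0$.

For $j\ge1$, let $Q_i^j$ project orthogonally onto the sum of the column spaces of the $j$th unfoldings of $S_1,\dots,S_i$, with $Q_0^j=0$. Then $D_i^j=Q_i^j-Q_{i-1}^j$ is an orthogonal projection whose rank on the first $j$ modes is at most $\operatorname{rank}_j(S_i)$.

A column space at cut $j+1$ is contained in the column space at cut $j$ tensored with $\mathbb R^n$. Hence $Q_i^{j+1}\le Q_i^j$, and each term of
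$$
\sum_x\sum_{i=1}^K\|Q_i^j\Phi_x\|^2\in[0,KN]
$$
is nonincreasing in $j$. During one of the rounds $2,\dots,G$, this sum decreases by at most $KN/(G-1)\le\eta^2/4$. Let $j_0$ be the cut at which that round starts. For every cut $j$ in the round, nestedness gives $\|(Q_i^{j_0}-Q_i^j)\Phi_x\|\le\eta/2$, and consequently
$$
\|D_i^{j_0}\Phi_x-D_i^j\Phi_x\|\le\eta.\tag{5.5}
$$
Define $J_i=\{x:\|D_i^{j_0}\Phi_x\|^2\ge\eta\}$.

Fix $i$ and a cut $j$ strictly inside the round. For $x\in J_i$, put $\psi_x=D_i^{j_0}\Phi_x$. This is a tensor on the first $j_0$ modes times the factor of the strand that follows cut $j_0$. Its $j$th unfolding thus has $w_x(j)$ equal nonzero singular values. Let $F_x$ project orthogonally onto its column space. The projections $F_x$ are mutually orthogonal, since different vertices use different letters in mode $j$.

By (5.5), $\|(I-D_i^j)\psi_x\|^2\le\eta^2\le\eta\|\psi_x\|^2$. Taking traces on the first $j$ modes, we obtain
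$$
\frac{\operatorname{tr}(D_i^jF_x)}{w_x(j)}=\frac{\|D_i^j\psi_x\|^2}{\|\psi_x\|^2}\ge1-\eta.
$$
Since $\sum_{x\in J_i}\operatorname{tr}(D_i^jF_x)\le\operatorname{rank}_j(S_i)$, this proves (5.3).

The projection $Q=Q_K^{j_0}=\sum_iD_i^{j_0}$ fixes $\sum_iS_i$. The tensors $(I-Q)\Phi_x$ are mutually orthogonal, because of their last mode. The left side of (5.4) is therefore at least $\sum_x(1-\|Q\Phi_x\|^2)$. Each vertex outside $\bigcup_iJ_i$ contributes at least $1-K\eta$. ∎

We combine the lemma with the following published result. A set of vertices is *independent* if it contains no edge.

**Theorem 5.2** (Guruswami and Lee [6]). Fix integers $c,\ell\ge2$ and $\eta>0$, and put $h=c\ell$. There is a polynomial-time map from Boolean formulas to $h$-uniform hypergraphs with the following properties.

1. If the formula is satisfiable, the vertices have a coloring with $c$ colors in which every edge contains every color at least $\ell-1$ times.
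2. Otherwise, every independent set contains less than a fraction $\eta$ of the vertices.

In the first case, every edge contains every color at most $\ell+c$ times.

**Theorem 5.3.** Fix $\mathbf r$, an index $k$ with $R_k>0$, and $0<\varepsilon<1$. There is a polynomial-time map from Boolean formulas to pairs $(T,m)$, with $T\neq0$, that has the following properties.

1. If the formula is satisfiable, then $T\in\mathrm{MS}_{m\mathbf r}$, with mutually orthogonal terms.
2. Otherwise, $\|T-X\|^2\ge(1-\varepsilon)\|T\|^2$ whenever $X\in\mathrm{MS}_{\mathbf s}$ and $\max_{i\ge k}s_i\le(1-\varepsilon)mR_k$.

*Proof.* Put $K=L-k+1$, $c=2R_k$ and $\eta=\varepsilon/(2K)$. Choose $\ell$ so large that $h=c\ell$ satisfies
$$
(1-\eta)h>(1-\varepsilon)(h+c^2+R_k).
$$
Apply Theorem 5.2, and form (5.2) from the edges of the hypergraph, with $w=N^2$ and $G=\lceil1+4KN/\eta^2\rceil$. Set $m=(2\ell+2c+1)w$, so that $mR_k=(h+c^2+R_k)w$.

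In the satisfiable case, give $2r_i$ of the $c$ colors to each scale $i\ge k$, and store $\Phi_x$ on the scale that owns the color of $x$. The resulting terms are orthogonal. The term on scale $i$ vanishes if $r_i=0$, and otherwise has rank at most $2r_i(\ell+c)w+N\le mr_i$.

In the unsatisfiable case, apply Lemma 5.1 to the terms of $X$ on scales $k,\dots,L$, with $Y$ the sum of the other terms. If some $J_i$ contained an edge, (5.3) would give a rank of at least $(1-\eta)hw>(1-\varepsilon)mR_k$. Hence each $J_i$ is independent. By (5.4), the squared error is at least $(1-K\eta)^2N\ge(1-\varepsilon)N$. ∎

## 6. Lower bound for exact representations

To raise the bound from $R_k$ to $\tau_k$, we replace each strand by a limit of the kind seen in Section 3.1.

**Theorem 6.1.** Fix $\mathbf r\ne0$ and $0<\varepsilon<1$. There is a polynomial-time map from Boolean formulas to pairs $(T,m)$ with the following properties.

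1. If the formula is satisfiable, then $\operatorname{dist}(T,\mathrm{MS}_{m\mathbf r})=0$.
2. Otherwise, $T\in\mathrm{MS}_{\mathbf s}$ implies $\max_{i\ge k}s_i\ge(1-\varepsilon)m\tau_k$ for all $k$.

We begin with the construction. Put $K=L+1$, and let $c\ge2$ be a common multiple of all the nonzero numbers $R_k$ and $R_0-R_k$. Choose $\ell\geq 2$ so that $h=c\ell$ satisfies $h\ge(1-\varepsilon)(h+c^2+3)$. Apply Theorem 5.2 with $\eta=1/(2K)$. Take disjoint copies of the resulting hypergraph, one for each $k$ with $R_k>0$. Let $N$ be the total number of vertices, and let $e_1,\dots,e_M$ list all the edges. Set
$$
w=N,\qquad m=(h+c^2+3)w,\qquad\sigma=hwR_0,
$$
$$
g=(6\sigma)^{3h}(3h)!,\qquad\kappa=2^KK(2K+1),\qquad G=N\kappa(g+2).\tag{6.1}
$$
Since $h$ and $K$ are constants, $G$ is polynomial in $N$.

For a vertex $x$ in copy $k$, put $p=R_k$ and $q=\min(R_k,R_0-R_k)$, so that $p+q=\tau_k$. We give $x$ two strands:

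- an *outer* strand $A_x$ of width $1+qw$, with letters of scale $0$;
- an *inner* strand $B_x$ of width $1+(p-q)w$, with letters of scale $k$.

Paths may also step between these strands. Every pair of an outer and an inner state receives a new *entry* letter for the step from outer to inner, and a new *exit* letter for the reverse step. Both have scale $k$.

Let $F_x(z)$ be the sum of the words of all paths that begin and end in the outer strand, with each word multiplied by $z$ once for every entry step. Define
$$
T_x=\lim_{z\to0}\frac{F_x(z)-F_x(0)}z,\qquad T=\sum_xT_x.\tag{6.2}
$$
Thus $T_x$ sums the paths with exactly one entry step. It has a tensor-train representation with three groups of states: outer states before the entry, inner states, and outer states after the exit. In particular, $T$ has integer cores of polynomial size.

At a cut assigned to an edge containing $x$, this representation of $T_x$ has $3+\tau_kw$ states. The next lemma shows that, for some edge, one term must pay for all three groups at all $h$ vertices. It is proved in Appendix A.

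**Lemma 6.2.** Let $R_k>0$, and suppose that every coloring of copy $k$ with $K$ colors has a monochromatic edge. If $T=Y+S_1+\dots+S_K$ and $Y$ lives on scale $k-1$, then $\operatorname{rank}(S_i)>hw\tau_k$ for some $i$.

*Proof of Theorem 6.1.* Suppose that the formula is satisfiable, and color each copy as in Theorem 5.2. Let $x$ belong to copy $k$. The tensor $F_x(z)$ lives on scale $k$, and $F_x(0)$ lives on scale $0$. At cuts assigned to edges containing $x$, their ranks are at most $2+pw$ and $1+qw$. At other cuts, their ranks are at most $2$ and $1$.

For copy $k$, give $cr_i/p$ colors to each scale $i\ge k$, and store $F_x(z)/z$ according to the color of $x$. If $q>0$, distribute the colors a second time, giving $cr_i/(R_0-R_k)$ of them to each scale $i<k$, and store $-F_x(0)/z$ accordingly. If $q=0$, store this rank-one tensor together with $F_x(z)/z$.

Scales with $r_i=0$ receive nothing. Each cut is assigned to at most one edge of one copy, and $q\le R_0-R_k$. The term on any other scale $i$ therefore has rank at most
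$$
3N+cr_i(\ell+c)w\le mr_i.
$$
Letting $z\to0$ proves (1).

Suppose that the formula is unsatisfiable. In any coloring of a copy with $K$ colors, the largest color class contains an edge. For each $k$ with $R_k>0$, apply Lemma 6.2 to the terms on scales $k,\dots,L$, padded with zeros. Since $hw\ge(1-\varepsilon)m$, this proves (2). For $R_k=0$ there is nothing to prove. ∎

*Proof of Theorem 3.2(2).* Choose $k$ and $\varepsilon$ with $\max_{i\ge k}s_i<(1-\varepsilon)\tau_k$, and run a rounding algorithm on the instance from Theorem 6.1. For a satisfiable formula, (3.1) forces $X=T$. For an unsatisfiable formula, $T\notin\mathrm{MS}_{m\mathbf s}$. The number $\|T-X\|^2$ can be computed exactly from the cores in polynomial time, so this decides satisfiability. ∎

The proofs of Theorems 5.3 and 6.1 place no restriction on the terms below scale $k$. Allowing the output to use further, coarser grids therefore does not help.

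## 7. Applications

### 7.1. Equal ranks

The experiments on real data in [10] use rank vectors $(m,\dots,m)$. As observed there, every tensor in this format is a single tensor train of rank at most $(L+1)m$. Theorem 5.3, with $\mathbf r=(1,\dots,1)$ and $k=0$, shows that this observation is asymptotically optimal for efficient algorithms at arbitrary order.

Indeed, suppose that $T$ is promised to be exactly representable, with orthogonal terms. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with output ranks at most $(1-\varepsilon)(L+1)m$ can guarantee $\|T-X\|^2<(1-\varepsilon)\|T\|^2$. This includes polynomially many sweeps of the alternating algorithm of [10], at polynomial precision and from any initial guess computable in polynomial time.

### 7.2. Storage cost

We measure the size of a format by the standard bound $\operatorname{cost}(\mathbf r)=d\sum_kn_kr_k^2$. Put
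$$
\beta=\frac4{(1-b^{-1/2})^2}.
$$
For $b=2$, this equals $24+16\sqrt2\approx46.6$.

**Theorem 7.1.**

1. For all $L$ and $\mathbf r$, the vector $\mathbf s=(\tau_0,\dots,\tau_L)$ covers $\mathbf r$, and $\operatorname{cost}(\mathbf s)\le\beta\operatorname{cost}(\mathbf r)$.
2. For every $\beta'<\beta$, there are $L$ and $\mathbf r$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $(T,m)$, always returns the terms of some $X\in\mathrm{MS}_{\mathbf s}$ that satisfies (3.1) with $\operatorname{cost}(\mathbf s)\le\beta'\operatorname{cost}(m\mathbf r)$. This holds even if $\mathbf s$ may depend on the input.

*Proof.* We have $b^{k/2}R_k=\sum_{i\ge k}b^{-(i-k)/2}\,b^{i/2}r_i$. Young's convolution inequality gives
$$
\sum_kb^kR_k^2\le(1-b^{-1/2})^{-2}\sum_kb^kr_k^2,
$$
and (1) follows from $\tau_k\le2R_k$.

For (2), we first claim that every real vector $\mathbf s$ satisfying (3.2) obeys
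$$
\sum_ib^is_i^2\ge|J|\min_{k\in J}b^k\tau_k^2\tag{7.1}
$$
for each nonempty set $J$ of scales. For $k\in J$, choose $i(k)\ge k$ with $s_{i(k)}\ge\tau_k$. If $\nu$ elements of $J$ choose the same index $i$, the smallest of them satisfies $k\le i-\nu+1$. Hence $b^is_i^2\ge b^{\nu-1}b^k\tau_k^2\ge\nu b^k\tau_k^2$. Summing over $i$ proves (7.1).

Now take the real vector $r_k=b^{-k/2}$, for which $\sum_kb^kr_k^2=L+1$. Since $R_k\le b^{-k/2}R_0$, every $k\ge2$ satisfies $\tau_k=2R_k$ and
$$
b^k\tau_k^2=\beta\big(1-b^{-(L-k+1)/2}\big)^2.
$$
With $J=\{2,\dots,L-\lceil\sqrt L\rceil\}$, the ratio of the right side of (7.1) to $\sum_kb^kr_k^2$ tends to $\beta$ as $L\to\infty$. Fix $L$ for which it exceeds $\beta'$. The ratio is continuous and invariant under scaling of $\mathbf r$, so it also exceeds $\beta'$ for some integer vector $\mathbf r$.

Apply Theorem 6.1 to this vector, with $\varepsilon$ sufficiently small. By (7.1), applied to $\mathbf s/((1-\varepsilon)m)$, every exact representation of an unsatisfiable instance costs more than $\beta'\operatorname{cost}(m\mathbf r)$. The algorithm would therefore return $X=T$ precisely for the satisfiable formulas. ∎

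### 7.3. Ranks that vary along the train

One may instead count the entries of the minimal cores of a representation,
$$
\operatorname{par}(X_0,\dots,X_L)=\sum_kn_k\sum_{j=1}^d\operatorname{rank}_{j-1}(X_k)\operatorname{rank}_j(X_k).
$$
Let $\rho=\operatorname{rank}(T)$. Every exact representation satisfies $\operatorname{rank}_j(T)\le\sum_k\operatorname{rank}_j(X_k)$. Storing $T$ as a single tensor train is therefore within a factor $b^L\rho$ of the smallest count. The exponent of $\rho$ cannot be improved efficiently.

**Theorem 7.2.** Fix $L\ge2$ and $0<\varepsilon<1$. For tensor trains $T$ of arbitrary order, it is NP-hard to find an exact multiresolution representation whose parameter count is within a factor $\operatorname{rank}(T)^{1-\varepsilon}$ of the minimum.

*Proof.* We reduce from coloring a graph on $N$ vertices with $K=L+1\ge3$ colors [5]. For each edge $xy$, append the sets $\{x\},\{y\},\emptyset$ to the list $e_1,\dots,e_M$. Form (5.2) with $k=0$, $G=1+16K^3N$ and $w=N^{2\lceil3/\varepsilon\rceil}$. Then $d=O(N^3)$ and $\rho\le N+w\le2w$.

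If the graph has a proper coloring, store one color class on each scale. In each term, at least one of any two adjacent cuts has rank at most $N$. The parameter count is thus at most $2KdnNw$.

Otherwise, apply Lemma 5.1 with $\eta=1/(2K)$ to any exact representation. By (5.4), the sets $J_i$ cover the vertices, so one of them contains both ends of an edge. By (5.3), the corresponding term has rank at least $w/2$ at two adjacent cuts. The count is then at least $n_0w^2/4$. The ratio of the two bounds is $\Omega(w/N^4)$, which exceeds $(2w)^{1-\varepsilon}$ for large $N$. ∎

### 7.4. Tensors of order three

The order grows in all the reductions above. At unchanged ranks, three modes and two scales already suffice.

**Theorem 7.3.** Let $d=3$ and $L=1$. Given $m$ and a tensor $T$ in full format, it is NP-hard to distinguish $T\in\mathrm{MS}_{(m,m)}$ from $\operatorname{dist}(T,\mathrm{MS}_{(m,m)})\ge1$.

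*Proof.* Given a graph on $N$ vertices and $1\le t<N$, it is NP-hard to decide whether there are disjoint vertex sets $A,B$ of size $t$ with all edges between them present [5, problem GT24]. Let $E$ consist of the ordered pairs of vertices that are equal or nonadjacent. Using distinct letters of scale $0$, put
$$
T=\sum_{(x,y)\in E}a_x\otimes a_{xy}\otimes a_y,\qquad m=N-t.
$$
If $A$ and $B$ exist, every pair in $E$ avoids $A$ or avoids $B$. Splitting the sum accordingly shows that $T\in\mathrm{MS}_{(m,m)}$.

Suppose that they do not exist. We may normalize the letters, since this only decreases the distance. Let $X_0,X_1$ have rank at most $m$. There are orthogonal projections $Q,Q'$ of rank $t$, with ranges in $\operatorname{span}\{a_x\}$, that annihilate $X_0$ in the first mode and $X_1$ in the third mode, respectively. Applying $Q\otimes I\otimes Q'$ gives
$$
\|T-X_0-X_1\|^2\ge\sum_{(x,y)\in E}\|Qa_x\|^2\|Q'a_y\|^2.
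$$
The right side is a bilinear function of two points of the polytope $\{u\in[0,1]^N:\sum_xu_x=t\}$. Its minimum is attained at a pair of vertices of the polytope, where it equals $|E\cap(A\times B)|$ for two sets of size $t$. By assumption, this number is at least one. ∎

## 8. Conclusion

The multiresolution tensor-train format admits stable rounding with the same error constant as TT-SVD, provided that the output ranks satisfy (3.2). For inputs of arbitrary order and proportionally growing ranks, this condition is also necessary for polynomial-time quasi-optimal rounding, unless $\mathrm P=\mathrm{NP}$. We have not determined the threshold for a fixed order. We have also left open where it lies between $R_k$ and $\tau_k$ when a small additive error is allowed.

## Appendix A. Proof of Lemma 6.2

The proof defines how many times a strand occurs in a tensor train. We first show that these occurrences contribute additively to the ranks. This is an analogue, for cores that vary along the train, of counting composition factors in block triangular forms of translation-invariant matrix product states; compare [12]. We then show that the inner strand of a vertex must occur in the same term as two copies of its outer strand.

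A *train* $S$ consists of a finite-dimensional space $S^j$ at each cut in some range and, for each mode, a linear map $S^{j-1}\to S^j$ that depends linearly on a vector in $\mathbb R^n$. A *test* between cuts $j\le j'$ is a tensor $\phi$ on the modes between them, or a scalar if $j=j'$. Contraction gives a linear map $S[\phi]:S^j\to S^{j'}$. Maps act on row vectors, so
$$
S[\phi\otimes\phi']=S[\phi]\,S[\phi'].
$$
A *subtrain* is a family of subspaces preserved by these maps. The corresponding quotient spaces again form a train.

A tensor defines a train with $\dim S^j=\operatorname{rank}_j(S)$, through a minimal tensor-train representation. A strand $u$ defines a train whose basis vectors are its states. For a test between boundaries, $u[\phi]$ is a scalar.

The *dual word* of a path segment is its word with each letter $a$ replaced by $a/\|a\|^2$. For a segment in $u$, the dual word acts on $u$ as the matrix unit from the first state to the last. It acts as zero on every other strand.

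For boundaries $t<t'$, define the *multiplicity*
$$
\mu_u(S;t,t')=\min\big\{\operatorname{rank}S[\phi]:\ \phi\text{ is a test between boundaries }t\text{ and }t',\ u[\phi]\ne0\big\}.
$$
Tests can be extended by dual words, so enlarging the interval cannot increase the multiplicity.

**Lemma A.1.** Fix an edge $e$, and let $w_u$ be the number of states of the strand $u$ at the cuts assigned to $e$. Let $S$ be a train whose spaces have dimension at most $\sigma$. Suppose that $\mu_u(S;t_-,t_+)\ge\nu_u$ for all strands $u$, where the nonnegative integers $\nu_u$ have sum $\nu$. Call a round between $t_-$ and $t_+$ *deficient* if its cut $j$ assigned to $e$ satisfies
$$
\dim S^j<\sum_u\nu_uw_u.
$$
Then the number of deficient rounds is less than $g_\nu=(6\sigma)^\nu\nu!$.

*Proof.* We use induction on $\nu$. If $\nu=0$, no round is deficient. Otherwise, choose $u$ with $\nu_u\ge1$. For $t_-<t\le t_+$, the function $t\mapsto\mu_u(S;t_-,t)$ is nonincreasing and takes values in $\{1,\dots,\sigma\}$. Its domain therefore splits into at most $\sigma$ ranges on which it is constant. Fix one range $\{t_0,\dots,t_1\}$. We bound the number of deficient rounds with these indices.

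*Extracting one copy of $u$.* Let $\phi_0$ attain $\mu_u(S;t_-,t_0)$, and choose $\xi\ne0$ in the image of $S[\phi_0]$. For a test $\phi$ from boundary $t_0$ to a cut $j$ no later than boundary $t_1$, we claim that
$$
\xi S[\phi]=0\quad\Longrightarrow\quad u[\phi]=0.\tag{A.1}
$$
If not, extend $\phi$ by a dual word $\phi'$ to boundary $t_1$, keeping $u[\phi\otimes\phi']\ne0$. The map $S[\phi\otimes\phi']$ annihilates $\xi$. Hence $S[\phi_0\otimes\phi\otimes\phi']$ has smaller rank than $S[\phi_0]$, contrary to the choice of the range.

Between boundaries $t_0$ and $t_1$, define subtrains
$$
U^j=\{\xi S[\phi]\},\qquad Z^j=\{\xi S[\phi]:u[\phi]=0\},
$$
where $\phi$ ranges over the tests from boundary $t_0$ to cut $j$. By (A.1), the map $\xi S[\phi]\mapsto u[\phi]$ from $U^j$ to $u^j$ is well defined. It is onto, has kernel $Z^j$, and commutes with the maps of the trains. Thus $U/Z\cong u$. At cuts assigned to $e$, it follows that
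$$
\dim S^j=\dim(S/U)^j+w_u+\dim Z^j.\tag{A.2}
$$

*Dividing the remaining multiplicities.* For every strand $v$ and every $t$ with $t_0<t\le t_1-2$, we have
$$
\nu_v\le\mu_v(S/U;t_0,t)+\delta_{uv}+\mu_v(Z;t+1,t_1).\tag{A.3}
$$
To see this, let $\phi_1$ and $\phi_3$ attain the two multiplicities on the right. Let $\phi_2$ be the dual word of a path of $v$ through round $t+1$. The image of $S[\phi_1]$ has dimension $\mu_v(S/U;t_0,t)$ modulo $U$. The image of $U$ under $S[\phi_2]$ has dimension $\delta_{uv}$ modulo $Z$. The image of $Z$ under $S[\phi_3]$ has dimension $\mu_v(Z;t+1,t_1)$. The rank of $S[\phi_1\otimes\phi_2\otimes\phi_3]$ is at most the sum of these three numbers. This test is nonzero on $v$, and $\mu_v(S;t_0,t_1)\ge\nu_v$, which proves (A.3).

Put $\nu'_v=\nu_v-\delta_{uv}$ and
$$
\theta_v(t)=\min\{\nu'_v,\ \mu_v(S/U;t_0,t)\}.
$$
Each $\theta_v$ is nonincreasing, and their sum lies in $\{0,\dots,\nu-1\}$. Hence $\{t_0+1,\dots,t_1-2\}$ splits into at most $\nu$ ranges $\{t',\dots,t''\}$ on which all the $\theta_v$ are constant.

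Consider such a range with $t''\ge t'+2$. Between boundaries $t'+1$ and $t''$, the train $S/U$ has multiplicities at least $\theta_v$, by the definition of $\theta_v(t'')$. On the same interval, $Z$ has multiplicities at least $\nu'_v-\theta_v$, by (A.3) at $t=t'$. The induction hypothesis applies to both trains. Together with (A.2), it shows that at most $2(g_{\nu-1}-1)$ of the rounds $t'+2,\dots,t''$ are deficient for $S$.

Allowing for rounds $t'$ and $t'+1$, each range $\{t',\dots,t''\}$ contains at most $2g_{\nu-1}$ deficient rounds. This bound also holds for the shorter ranges. Allowing finally for rounds $t_0$, $t_1-1$ and $t_1$, the total number is at most
$$
\sigma(3+2\nu g_{\nu-1})\le5\sigma\nu g_{\nu-1}<g_\nu.\qquad∎
$$

We now return to the decomposition $T=Y+S_1+\dots+S_K$ in Lemma 6.2. Using (6.1), divide the rounds into $N\kappa$ consecutive *cells* of $g+2$ rounds each. The *interior* of a cell omits its first and last rounds. We say that $S_i$ *carries* the vertex $x$ in a cell if, on the interior of that cell,
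$$
\mu_{A_x}(S_i)\ge2\qquad\text{and}\qquad\mu_{B_x}(S_i)\ge1.
$$

**Lemma A.2.** For each vertex $x$ in copy $k$, there are fewer than $\kappa$ cells in which no $S_i$ carries $x$.

*Proof.* Suppose that there are $\kappa$ such cells. Among them, choose $K(2K+1)$ that have the same set
$$
\mathcal I=\{i:\mu_{A_x}(S_i)\le1\text{ on the interior}\}.
$$
For $i\notin\mathcal I$, we have $\mu_{B_x}(S_i)=0$ on the interior of every chosen cell.

Divide all the cells into $2K+1$ consecutive groups, each containing $K$ chosen cells. In each group, reserve the $i$th chosen cell for $S_i$. We construct tests on the groups, suppressing the group from the notation.

On an even-numbered group, take a test attaining $\mu_{A_x}(S_i)$ on the interior of the cell reserved for each $i\in\mathcal I$. Fill the remaining rounds with dual words of outer paths. After scaling, the product $\lambda$ satisfies
$$
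A_x[\lambda]=1,\qquad\operatorname{rank}S_i[\lambda]\le1\quad(i\in\mathcal I).
$$

On an odd-numbered group, we use two tests. The test $\gamma_0$ is the dual word of an outer path. The test $\gamma_1$ has three factors:

- On the first round, it is the dual word of a path from the outer to the inner strand, with no exit step.
- On the middle rounds, it uses a test attaining $\mu_{B_x}(S_i)=0$ on the interior of the cell reserved for each $i\notin\mathcal I$, and dual words of inner paths elsewhere. This factor is scaled to act as $1$ on $B_x$.
- On the last round, it is the dual word of a path from the inner to the outer strand, with no entry step.

In particular, $S_i[\gamma_1]=0$ for $i\notin\mathcal I$. We contract the decomposition of $T$ with
$$
(\gamma_0+z_1\gamma_1)\otimes\lambda\otimes(\gamma_0+z_2\gamma_1)\otimes\dots\otimes\lambda\otimes(\gamma_0+z_{K+1}\gamma_1)
$$
and compare polynomials in $z_1,\dots,z_{K+1}$.

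The train of $T_x$ described after (6.2) has three states at every boundary. A test $\phi$ between boundaries acts on it by an upper triangular matrix with diagonal $(A_x[\phi],B_x[\phi],A_x[\phi])$. The full contraction is the $(1,3)$ entry. In terms of matrix units, $\gamma_0$ acts as $E_{11}+E_{33}$, and $\gamma_1$ acts as $E_{13}$. Only the first and third states therefore contribute, and on those states the factors act as
$$
\gamma_0+z_j\gamma_1\mapsto\begin{bmatrix}1&z_j\\0&1\end{bmatrix},\qquad\lambda\mapsto\begin{bmatrix}1&*\\0&1\end{bmatrix}.
$$
Thus $T_x$ contributes $z_1+\dots+z_{K+1}$ plus a constant. Every other $T_y$ contributes zero, since the first mode is tested against letters of $x$.

On the other side, $Y$ contributes a constant, because each $\gamma_1$ has an entry letter as a factor, and that letter is orthogonal to $V_{k-1}$. Each $S_i$ with $i\notin\mathcal I$ also contributes a constant. For $i\in\mathcal I$, the maps $S_i[\lambda]$ have rank at most one, so they separate the variables. We obtain
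$$
z_1+\dots+z_{K+1}+\text{constant}=\sum_{i\in\mathcal I}\prod_{j=1}^{K+1}f_{ij}(z_j),
$$
with affine functions $f_{ij}$.

The classical substitution argument [2] rules out this identity. As long as a variable remains, the left side is nonconstant, so some remaining product has a nonconstant factor. Substituting its root removes that product and one variable, and preserves the form of the identity. After at most $K$ substitutions no products remain, but a variable does. This is a contradiction. ∎

*Proof of Lemma 6.2.* Suppose that every $S_i$ has rank at most $hw\tau_k\le\sigma$. There are $N\kappa$ cells, so Lemma A.2 provides a cell in which every vertex of copy $k$ is carried by some $S_i$. Color each vertex by such an index. By hypothesis, some edge $e$ is monochromatic, say with color $i$.

Apply Lemma A.1 to $S_i$ on the interior of this cell. Take $\nu_{A_x}=2$ and $\nu_{B_x}=1$ for $x\in e$, and $\nu_u=0$ for all other strands. Then $\nu=3h$, and the interior has $g=g_{3h}$ rounds, so one of them is not deficient. In that round, the cut $j$ assigned to $e$ satisfies
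$$
\operatorname{rank}_j(S_i)\ge h\big(2(1+qw)+1+(p-q)w\big)=3h+hw\tau_k.
$$
This contradicts the assumed bound. ∎
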